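# The exact rate of uniform consistency of the adjusted band depth for Brownian-type data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted band depth of Gijbels and Nagy is uniformly consistent over the space of continuous functions. We determine how fast its sample version converges for Brownian-type data. The law of the data is assumed to have a density with respect to Brownian motion with a non-degenerate Gaussian starting point, bounded above and bounded away from zero on bounded sets. This covers stationary Ornstein–Uhlenbeck processes. For bands of any order, and any non-constant monotone smoothing function with bounded continuous derivative, the uniform error is of exact order $\sqrt{\log n/n}$. In particular, no uniform central limit theorem holds. The main tool is a stability inequality that controls the maximum of a discretely observed Brownian motion with arbitrary drift by the law of its location.

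*AMS subject classifications:* 62G20, 60G15, 60J65

*Keywords:* Adjusted band depth; Brownian motion; Functional data; Generic chaining; Rate of convergence; Total positivity

## 1. Introduction: rates for a non-integrated depth

The band depth of López-Pintado and Romo [10] measures the centrality of a curve by the probability that it lies between the envelopes of a few random curves. Gijbels and Nagy [4] showed that its sample version can fail to be uniformly consistent. They restored consistency by replacing the indicator of the band with a continuous function of the distance to the band. The result is the adjusted band depth.

It is natural to ask what accuracy this adjustment delivers. At a fixed curve the sample depth is a bounded U-statistic, with error $O_P(n^{-1/2})$. Deepest curves and depth regions, however, involve all curves at once.

Uniform root-$n$ results are available for other depths. Kuelbs and Zinn [9] obtain them for the half-region depth of randomly shifted processes, over restricted sets of curves. Wynne and Nagy [15] obtain them for the $h$-depth of Cuevas et al. [2] when it is a kernel mean embedding. We know of no rate in the literature for the adjusted band depth.

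Brownian regularity is the critical case for this question. The usual entropy calculation gives the rate $n^{-1/2}$ for paths in a Hölder ball of exponent above $1/2$. For Brownian paths it gives only $n^{-1/2}(\log n)^{3/2}$.

We prove that, for Brownian-type laws with a non-degenerate starting point, the true order is $n^{-1/2}(\log n)^{1/2}$. The upper and lower bounds match up to constants. The reason is a trade-off. A curve can exploit the sampling noise at a given scale only by oscillating at that scale. Such oscillation concentrates the law of the point where the distance to the band is attained, and this leaves less noise to exploit at finer scales. A similar saving of a square root occurs in the matching theorem of Ajtai et al. [1], as explained by Talagrand [13].

Section 2 fixes notation and lists the results we quote. Section 3 states the main theorem and gives two examples. Section 4 presents the stability inequality, Theorem 2, and deduces a chaining bound for a single Brownian curve. The proof of that inequality is deferred to the Appendix. Section 5 passes from one curve to a band and proves the upper bound. Section 6 proves the lower bound, and Section 7 contains some discussion.

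## 2. Preliminaries and notations

We equip $\mathcal C=\mathcal C([0,1])$ with the uniform norm $\|\cdot\|$ and write $\mathrm d(x,B)=\inf_{y\in B}\|x-y\|$. Let $W$ be a standard Brownian motion. Fix $v_0>0$, and let $\mathsf W$ be the law of $(W(v_0+t))_{t\in[0,1]}$.

Let $\mathcal D_k$ be the family of intervals $[i2^{-k},(i+1)2^{-k})$, $0\le i<2^k$. The left endpoint of $I$ is $t_I$, and $T_N=\{t_I:I\in\mathcal D_N\}$. Positive constants $c,C$ may change from line to line. They may depend on the depth and on the law of the data, but never on $n$, a dyadic level, or a drift.

For a pseudo-metric space $(S,\rho)$ and $\alpha\in\{1,2\}$, put
$$\gamma_\alpha(S,\rho)=\inf\,\sup_{s\in S}\sum_{j\ge0}2^{j/\alpha}\rho(s,S_j).$$
The infimum is over subsets with $|S_0|=1$ and $|S_j|\le2^{2^j}$. This functional is monotone in $\rho$, and subadditive in $\rho$ up to a constant factor. Allowing sets $S_j$ in a larger space, with $\log|S_j|\le C2^j$, costs a constant factor and a multiple of the diameter.

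We use the following known facts.

**(F1)** For a centred Gaussian process $Z$ with canonical metric $\rho$, we have $\mathbb E\sup Z\asymp\gamma_2(S,\rho)$ [13].

**(F2)** For i.i.d. $U_i$ and a class $\mathcal H$ of functions bounded by one,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i\le m}h(U_i)-\mathbb Eh(U_1)\Big|\le C\,\frac{1+\gamma_2(\mathcal H,L^2)}{\sqrt m}+C\,\frac{\gamma_1(\mathcal H,L^\infty)}m .$$
This is Bernstein's inequality combined with [13, Theorem 1.2.7].

**(F3)** The functions on a subset of $[0,1]$ whose uniform norm and $1/2$-Hölder constant are at most $\Lambda$ can be covered by $\exp(C\varepsilon^{-2})$ uniform balls of radius $\varepsilon\Lambda$ [14, Section 2.7].

**(F4)** Let $U,V$ be jointly Gaussian, with all correlations between their linear functionals at most $\sqrt\rho\le 1$. Then $\|\mathbb E[F(U)\mid V]\|_2\le\|F(U)\|_{1+\rho}$. This is Nelson's hypercontractivity theorem [7].

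**(F5)** Integrating out variables preserves log-concavity [12]. It also preserves log-supermodularity, that is, the property $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ [8].

We also use Gaussian concentration and the Cameron–Martin formula.

## 3. Adjusted band depth

The band of $x_1,\dots,x_r\in\mathcal C$ is
$$B(x_1,\dots,x_r)=\{x\in\mathcal C:\min_i x_i\le x\le\max_i x_i\}.$$
Let $X_1,X_2,\dots$ be independent with law $\mathrm P$. Fix $J\ge1$ and weights $\pi_1,\dots,\pi_J\ge0$ with sum one. Define
$$D(x)=\sum_{r=1}^J\pi_r\,\mathbb E\,w\big(\mathrm d(x,B(X_1,\dots,X_r))\big).$$
Equal weights on $r=2,\dots,J$ give the adjusted band depth of order $J$. The choice $\pi_1=1$ gives the $h$-depth in the uniform norm.

The sample version $D_n$ replaces each expectation by the average over all $r$-element subsets of $X_1,\dots,X_n$. Its uniform error is
$$S_n=\sup_{x\in\mathcal C}|D_n(x)-D(x)|.$$

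Our conditions are the following.

- **(W)** The function $w:[0,\infty)\to[0,1]$ is non-increasing and non-constant, with a bounded continuous derivative.
- **(P1)** The law $\mathrm P$ has a bounded density with respect to $\mathsf W$.
- **(P2)** This density is bounded away from zero on every bounded subset of $\mathcal C$.

**Theorem 1.** *Assume (W) and (P1).*

*(i) For $n\ge\max(J,2)$ we have $\mathbb ES_n\le C\sqrt{\log n/n}$. Moreover, $S_n=O(\sqrt{\log n/n})$ almost surely.*

*(ii) If (P2) also holds, then $\mathbb ES_n\ge c\sqrt{\log n/n}$ for all large $n$, and $S_n/\mathbb ES_n\to1$ in probability. In particular, $\sqrt n(D_n-D)$ does not converge weakly in $\ell^\infty(\mathcal C)$.*

Changing one observation changes $S_n$ by at most $J/n$. McDiarmid's inequality therefore gives
$$\mathbb P(|S_n-\mathbb ES_n|>u)\le2\exp(-2nu^2/J^2).$$
So only the two bounds on $\mathbb ES_n$ need proof.

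**Example 1.** Consider the centred Gaussian process with covariance $e^{-\theta|s-t|}/(2\theta)$. For $v_0=1/\theta$, Girsanov's theorem gives its density with respect to $\mathsf W$ as
$$\sqrt2\exp\Big\{\frac\theta2\big(1-X(1)^2\big)-\frac{\theta^2}2\int_0^1X(t)^2\,dt\Big\}.$$
Thus (P1) and (P2) hold. Adding a continuous mean function does not change $S_n$, and rescaling the data only rescales the argument of $w$. Hence Theorem 1 covers every Gaussian process with continuous mean and exponential covariance.

The next example, for order one, shows that the upper bound cannot follow from path regularity alone.

**Example 2.** Let $\pi_1=1$, $w(u)=e^{-u}$ and $X(t)=3-|t-U|^{1/2}$, with $U$ uniform on $[0,1]$. These paths are smoother than Brownian paths. If the norm and the $1/2$-Hölder constant of $x$ are at most one, then $w(\|X-x\|)=e^{x(U)-3}$.

Let $\psi_I$ be the tent function on $I$ of height $|I|^{1/2}/2$. For a small constant $c$ and any choice of signs, we may take
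$$e^x=1+c\sum_{k\le\log_2n}\ \sum_{I\in\mathcal D_k}\pm\psi_I.$$
With the best signs, each level contributes at least $c/\sqrt n$ to the expected error. Hence $\mathbb ES_n\ge c\log n/\sqrt n$.

## 4. Maxima of Brownian motion with drift

For $z\in\mathbb R^{T_N}$ put
$$M(z)=\max_{t\in T_N}\{W(t)+z_t\},$$
and let $\mu_z$ be the law of the almost surely unique maximizer. For probability measures on $T_N$, define
$$H_k(\mu,\nu)^2=\sum_{I\in\mathcal D_k}\big(\sqrt{\mu(I)}-\sqrt{\nu(I)}\big)^2 .$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $N$ and all $z,z'\in\mathbb R^{T_N}$,*
$$\big[\operatorname{Var}\{M(z)-M(z')\}\big]^{1/2}\le C\sum_{k=1}^N2^{-k/2}H_k(\mu_z,\mu_{z'}).$$

The proof is in the Appendix. Let $\mathcal Z_N=\{z\in\mathbb R^{T_N}:\max_tz_t=0\}$. On this set $|M(z)|\le\|W\|$.

**Proposition 1.** *For the pseudo-metric $\rho(z,z')=\|M(z)-M(z')\|_2$, we have $\gamma_2(\mathcal Z_N,\rho)\le C\sqrt{N+1}$.*

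*Proof.* The means $\mathbb EM(z)$ range over a bounded interval. It therefore suffices to treat the pseudo-metric on the right-hand side of Theorem 2.

Given $\mu$, let $\phi_k$ equal $\sqrt{2^k\mu(I)}$ on $I\in\mathcal D_k$. In this proof, norms of functions are taken in $L^2[0,1]$. Then $H_k(\mu,\mu')=\|\phi_k-\phi_k'\|$, and $(\phi_k^2)_k$ is a dyadic martingale with $\phi_0=1$.

For $m\ge0$, the sequence $V_k^m=\min(\phi_k,2^m)$ is a non-negative supermartingale. Consequently,
$$\sum_{k=1}^N\|V^m_k-V^m_{k-1}\|^2=\|V_N^m\|^2-1+2\sum_{k=1}^N\int V^m_{k-1}(V^m_{k-1}-V^m_k)\le2^{m+1}.$$
Set $V^{-1}_k=0$ and
$$\theta_{k,m}=(V_k^m-V_{k-1}^m)-(V_k^{m-1}-V_{k-1}^{m-1}).$$
Then $\phi_k-\phi_{k-1}=\sum_m\theta_{k,m}$, and
$$\sum_k\|\theta_{k,m}\|^2\le C2^m,\qquad \sum_k2^{-k/2}H_k(\mu,\mu')\le C\sum_{k,m}2^{-k/2}\|\theta_{k,m}-\theta'_{k,m}\|.\tag{1}$$

The function $\theta_{k,m}$ has norm at most $2$ and vanishes unless $m<k/2+1$. By Markov's inequality, it is a step function supported on at most $8\cdot2^{k-2m}$ intervals of $\mathcal D_k$.

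Choose its support, then a dyadic upper bound for its norm between $2^{-k}$ and $2$, and then a net of the resulting Euclidean ball. For each $l\ge0$, this gives a set, independent of $\mu$, that approximates $\theta_{k,m}$ within $2^{-l}(2\|\theta_{k,m}\|+2^{-k})$. Its log-cardinality is at most $C(l+1)(m+1)2^{k-2m}$.

Put $j_{k,m}=k-\lfloor3m/2\rfloor$. At chaining level $j$, approximate $\theta_{k,m}$ by zero if $j<j_{k,m}$. Otherwise use the above set with $l=j-j_{k,m}$. The total log-cardinality at level $j$ is at most
$$C\sum_{m,l\ge0}(l+1)(m+1)2^{j-l-m/2}\le C2^j.$$
By (1) and the Cauchy–Schwarz inequality, the chaining sum is at most
$$C\sum_{k,m}2^{(j_{k,m}-k)/2}\big(\|\theta_{k,m}\|+2^{-k}\big)\le C\sum_m2^{-3m/4}\big(2^{m/2}\sqrt N+1\big)\le C\sqrt{N+1}.\qquad\square$$

## 5. The upper bound

Fix $r\le J$. Until the proof of Theorem 1(i), the curves $X_1,\dots,X_r$ have law $\mathsf W$. We regard them as Brownian motions started from zero at time $-v_0$.

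Put $Y=\min_iX_i$. Let $\Delta(t)$ be the difference between the two smallest values $X_i(t)$, with $\Delta=\infty$ if $r=1$. The envelope $Y$ coincides locally with a Brownian curve wherever $\Delta>0$. We first show that no drift can make the maximizer likely to fall where $\Delta$ is very small.

Let $\Lambda_k=\Lambda\sqrt{k+2}$ and $\eta_k=\Lambda_k2^{-k/2}$. Define the event
$$G_k=\big\{|X_i(t)-X_i(s)|\le\Lambda_k\max(|t-s|,2^{-k})^{1/2}\text{ for all }i\le r\text{ and }s,t\in[0,1]\big\}.$$
Let $G_k^*\subset G_k$ be the same event with $\Lambda_k/20$ in place of $\Lambda_k$ and $[-v_0,2]$ in place of $[0,1]$. By a union bound, we can fix $\Lambda\ge1+\sqrt{2v_0}$ so large that $\mathbb P(G_k^*)\ge1-4^{-k-1}$ for all $k\ge0$.

For $b\in\mathbb R^{\mathcal D_k}$ and $I\in\mathcal D_k$, set
$$F_I(b,\eta)=\Big\{Y(t_I)+b_I\ge\max_{I'\in\mathcal D_k}\{Y(t_{I'})+b_{I'}\}-\eta,\ \ \Delta(t_I)\le\eta\Big\}.$$

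**Lemma 1.** *Uniformly in $b$, we have $\sum_{I\in\mathcal D_k}\mathbb P(F_I(b,11\eta_k))\le C(k+1)^{-10}$.*

*Proof.* Assume $r\ge2$. Let $\tau$ be the leftmost point $t_I$ maximizing $Y(t_I)+b_I$, and put $p_l=\mathbb P(\Delta(\tau)\le2^{-l/2})$. We first show that, uniformly in $k$ and $b$,
$$p_l\le C_q\,l^{-q}\quad\text{for every }q.\tag{2}$$

*Most scales have bounded oscillation.* For $t\in I\in\mathcal D_j$, let $O_j(t)$ be $2^{j/2}$ times the largest oscillation of an $X_i$ on the concentric interval $5I$. Let $l$ be large.

The sum $\sum_{l/2\le j\le l}O_j(t)$ has mean at most $Cl$. It is $C\sqrt l$-Lipschitz in the Cameron–Martin norm, because the $L^2$ norm of $\sum_j2^{j/2}\mathbf 1_{5I}$ is at most $C\sqrt l$.

Apply Gaussian concentration and a union bound over $\mathcal D_l$. We obtain a constant $K\ge1$ with the following property. With probability at least $1-2^{-l}$, every $t$ satisfies $O_j(t)\le K$ for at least $l/4$ indices $j\in[l/2,l]$.

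*At such a scale, a shift opens a gap.* Fix $j$, $I\in\mathcal D_j$ and $i\le r$, and write $\sigma=2^{-j/2}$. Consider the event
$$E=\{\tau\in I,\ O_j(\tau)\le K,\ \Delta(\tau)\le\sigma,\ Y(\tau)=X_i(\tau)\}.$$
Add to $X_i$ the trapezoid equal to $3K\sigma$ on $I$ and zero outside $3I$. Add to every other curve the trapezoid equal to $6K\sigma$ on $3I$ and zero outside $5I$.

On $E$, we have $X_i-Y\le2K\sigma$ throughout $5I$. The shift therefore raises $Y$ by at most $2K\sigma$ outside $3I$, while it raises $Y(\tau)$ by $3K\sigma$. So the new maximizer lies in $3I$. On $3I$, the new value of $\Delta$ lies in $[K\sigma,9K\sigma]$.

The shift has bounded Cameron–Martin norm. Its stochastic integral is bounded on $E$, being a sum of boundedly many slopes times increments. Hence
$$\mathbb P(E)\le C\,\mathbb P(\tau\in3I,\ K\sigma\le\Delta(\tau)\le9K\sigma).$$
Sum over $I$, $i$ and $j\in[l/2,l]$. The ranges $[K\sigma,9K\sigma]$ have bounded overlap, so for large $l$,
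$$\frac l4\,(p_l-2^{-l})\le Cp_{\lfloor l/3\rfloor}.$$
Induction on $l$ proves (2).

*From maximizers to near-maximizers.* We may assume that $k$ is large. Put $\eta=11\eta_k$ and $\ell=k\eta^2$. Add to all curves the tent of height $2\eta$ and half-width $\ell$ centred at $t_I$.

On $F_I(b,\eta)\cap G_k^*$, the new maximizer is within $\ell$ of $t_I$. At that point,
$$\Delta\le\eta+2\Lambda_k\sqrt\ell\le2^{-k/4}.$$
The shift has bounded Cameron–Martin norm, and on $G_k^*$ its stochastic integral is at most $4r\Lambda_k/\sqrt k\le C$ in absolute value. Each point lies in at most $Ck^2$ of the windows $[t_I-\ell,t_I+\ell]$. The sum in the lemma is thus at most $Ck^2p_{\lfloor k/2\rfloor}+2^{-k}$, and (2) finishes the proof. $\square$

For $z\in\mathcal Z_N$, put $f_z=\max_{t\in T_N}\{Y(t)+z_t\}$.

**Proposition 2.** *For the pseudo-metric $\rho(z,z')=\|(f_z-f_{z'})\mathbf 1_{G_N}\|_2$, we have $\gamma_2(\mathcal Z_N,\rho)\le C\sqrt{N+1}$.*

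*Proof.* For $k\le N$ and $I\in\mathcal D_k$, define
$$c_I(z)=\max_{t\in I\cap T_N}z_t,\qquad \hat c_I(z)=\max_{I'\in\mathcal D_k}\big\{c_{I'}(z)-3\Lambda_k|t_I-t_{I'}|^{1/2}\big\},$$
$$m^i_I(z)=\max_{t\in I\cap T_N}\{X_i(t)-X_i(t_I)+z_t\}-c_I(z).$$
Let $\rho_k(z,z')=\max_{I\in\mathcal D_k}|\hat c_I(z)-\hat c_I(z')|$.

The function $t_I\mapsto\hat c_I(z)$ takes values in $[-3\Lambda_k,0]$ and has $1/2$-Hölder constant at most $3\Lambda_k$. By (F3), there are nested partitions $\mathcal A_{k,0}=\{\mathcal Z_N\},\mathcal A_{k,1},\dots,\mathcal A_{k,k}$ with $\log|\mathcal A_{k,j}|\le C2^j$, whose cells have $\rho_k$-diameter at most $3\Lambda_k2^{-j/2}$.

Write $A_{k,j}(z)$ for the cell containing $z$. For each $A\in\mathcal A_{k,k}$, let $b^A$ be the vector $(\hat c_I)_{I\in\mathcal D_k}$ of one fixed member of $A$.

*Step 1: localization.* Call $I\in\mathcal D_k$ *resolved* if $G_k$ occurs and a single curve is lowest throughout $I\cap T_N$. On $G_N$, every interval of $\mathcal D_N$ is resolved. Let $I^*(z)$ be the largest resolved interval containing the leftmost maximizer of $Y+z$.

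Suppose that $I^*(z)=I\in\mathcal D_k$, with lowest curve $X_i$. We claim that
$$f_z-f_{z'}\le\{\hat c_I(z)+m_I^i(z)\}-\{\hat c_I(z')+m_I^i(z')\}.\tag{3}$$
Indeed, $f_z=Y(t_I)+c_I(z)+m_I^i(z)$ and $c_I\le\hat c_I$. It remains to check that
$$f_{z'}\ge Y(t_I)+\hat c_I(z')+m_I^i(z').$$
This is clear if $\hat c_I(z')=c_I(z')$. Otherwise the maximum defining $\hat c_I(z')$ is attained at some $I'\ne I$. Then $G_k$ gives
$$f_{z'}\ge Y(t_{I'})+c_{I'}(z')-\eta_k\ge Y(t_I)+\hat c_I(z')+\eta_k,$$
and $m_I^i(z')\le\eta_k$. This proves (3).

Similarly, on this event,
$$\max_{I'}\{Y(t_{I'})+\hat c_{I'}(z)\}-\eta_k\le f_z\le Y(t_I)+\hat c_I(z)+\eta_k.$$
If $k\ge1$, the parent of $I$ is unresolved. So either $G_{k-1}$ fails, or $\Delta(t_I)\le2\eta_{k-1}\le3\eta_k$. With $A=A_{k,k}(z)$, we conclude that
$$\{I^*(z)=I\}\subset E_I:=G_k\cap\big(F_I(b^A,8\eta_k)\cup G_{k-1}^c\big).$$

*Step 2: decoupling.* Let $k\ge1$. Form curves $\tilde X_i$ by replacing the increments over $I$ with independent copies. The new curves have the original joint law and are independent of the old increments over $I$.

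With probability at least $1/2$, independently of the old curves, all new increments have oscillation at most $\eta_k/20$. If this happens and $E_I$ occurs, then each $X_i-\tilde X_i$ has norm and oscillation at most $1.05\eta_k$. The new curves then satisfy $F_I(b^A,11\eta_k)$ or violate $G^*_{k-1}$. For the second alternative we use
$$1.05\,\eta_k\le0.91\,\Lambda_{k-1}2^{-(k-1)/2}.$$

Thus every non-negative function $\Psi$ of the old increments over $I$ satisfies
$$\mathbb E[\Psi\mathbf 1_{E_I}]\le q_I^A\,\mathbb E\Psi,\qquad q_I^A:=2\,\mathbb P\big(F_I(b^A,11\eta_k)\cup(G^*_{k-1})^c\big).$$
For $k=0$, take $q_I^A=1$. By Lemma 1,
$$\sum_{I\in\mathcal D_k}q_I^A\le\epsilon_k:=C(k+1)^{-10}.$$
Writing $u_I(z)=\hat c_I(z)+m_I^1(z)$, we deduce from (3) that
$$\mathbb E\big[(f_z-f_{z'})_+^2\mathbf 1_{G_N}\big]\le r\sum_{k=0}^N\sum_{I\in\mathcal D_k}q_I^{A_{k,k}(z)}\,\|u_I(z)-u_I(z')\|_2^2.\tag{4}$$

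*Step 3: a dominating Gaussian process.* Take isonormal processes $\Xi_{A,I}$ on $L^2(\mathbb P)$ and standard normal variables $\zeta_{k,j,A}$, all independent. With $A=A_{k,k}(z)$, put
$$Z_k(z)=\sum_{I\in\mathcal D_k}\sqrt{q_I^A}\;\Xi_{A,I}\big(u_I(z)-b_I^A\big)+\sqrt{\epsilon_k}\,\Lambda_k\sum_{j=0}^k2^{-j/2}\zeta_{k,j,A_{k,j}(z)}.$$

The $k$-th term of (4) is at most $C\,\mathbb E(Z_k(z)-Z_k(z'))^2$. This is immediate if $z$ and $z'$ share a cell of $\mathcal A_{k,k}$. Otherwise, let $j$ be the first level that separates them. Then $\|u_I(z)-u_I(z')\|_2\le C\Lambda_k2^{-j/2}$ for all $I$, and the second sum in $Z_k$ gives the claim. Exchanging $z$ and $z'$, we see that $\rho$ is at most a constant times the canonical metric of $\sum_kZ_k$.

Fix $A$. By Proposition 1, Brownian scaling and (F1), the expected supremum over $A$ of the first sum in $Z_k$ is at most
$$C\sum_I\sqrt{q_I^A}\,\big(2^{-k/2}\sqrt{N+1}+\eta_k\big)\le C\sqrt{\epsilon_k}\,\big(\sqrt{N+1}+\Lambda_k\big).$$
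That sum has variance at most $C\epsilon_k\eta_k^2$. By Gaussian concentration, maximizing over the $\exp(C2^k)$ cells adds at most $C\sqrt{\epsilon_k}\Lambda_k$. The second sum has expected supremum at most $C\sqrt{\epsilon_k}\Lambda_k(k+1)$. Summing over $k$ and using (F1) completes the proof. $\square$

*Proof of Theorem 1(i).* It suffices to treat one order $r$. Put $\bar Y=\max_iX_i$, and extend $w$ by $w(0)$ to negative arguments. The kernel of the U-statistic is
$$w\big(\mathrm d(x,B(X_1,\dots,X_r))\big)=\min\Big\{w\big(\max_t(Y-x)(t)\big),\ w\big(\max_t(x-\bar Y)(t)\big)\Big\}.$$
A U-statistic is the average, over permutations of the sample, of means over disjoint blocks. By Jensen's inequality, we may therefore replace it by the mean over $m=\lfloor n/r\rfloor$ independent blocks.

Take $N=\lceil\log_2n\rceil$ and $G=G_N\cap\{\max_i|X_i(0)|\le\Lambda_N\}$. By (P1), $G^c$ has probability at most $C/n$. Multiplying the kernel by $\mathbf 1_G$ thus changes the expected error by at most $C/n$.

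Given $x$, define $a\in\mathbb R$ and $z\in\mathcal Z_N$ by
$$a+z_t=\max_{t\le s\le t+2^{-N}}(-x(s)),\qquad t\in T_N.$$
On $G$, the quantity $\max_t(Y-x)(t)$ is within $\eta_N$ of $a+f_z$, and $|f_z|\le2\Lambda_N$.

The functions $w(a+\cdot)$ on $[-2\Lambda_N,2\Lambda_N]$ are totally ordered and uniformly Lipschitz. Two of them whose integrals differ by at most $n^{-2}$ are therefore uniformly within $C/n$. So $a$ can be restricted to a set of $Cn^3$ values.

The same reasoning applies to $x-\bar Y$. Let $\bar f_z$ be defined as $f_z$, but from the curves $-X_i$. Up to an error $C\sqrt{\log n/n}$, we are left with the class $\mathcal H$ of functions
$$\min\{w(a+f_z),\,w(a'+\bar f_{z'})\}\,\mathbf 1_G,$$
where $(a,a')$ takes at most $Cn^6$ values. Proposition 2 and (P1) give $\gamma_2(\mathcal H,L^2)\le C\sqrt N$.

On $G_N$, we have $f_z=\max_{I\in\mathcal D_N}\{Y(t_I)+\hat c_I(z)\}$, so $|f_z-f_{z'}|\le\rho_N(z,z')$. Use (F3) for chaining levels $j\le N$, and subdivide cubes in $\mathbb R^{2^N}$ for $j>N$. This gives
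$$\gamma_1(\mathcal H,L^\infty)\le C\Lambda_N2^{N/2}+CN\le C\sqrt{n\log n}.$$
The result now follows from (F2). $\square$

## 6. The lower bound

Throughout this section we assume (W), (P1) and (P2). The linear part of $D_n-D$ is the centred empirical mean of
$$g_x(y)=\sum_{r=1}^Jr\pi_r\,\mathbb E\,w\big(\mathrm d(x,B(y,X_2,\dots,X_r))\big).$$

We bound its supremum from below through an auxiliary estimation problem. The next lemma is a form of the area identity used by Zadik [16]; see also Pathak and Zhivotovskiy [11].

**Lemma 2.** *Let $\xi$ be a random element of a compact set $\mathcal G\subset\mathbb R^n$, and let $Z$ be an independent standard Gaussian vector. Let $\operatorname{mmse}(s)$ be the least mean squared error for estimating $\xi$ from $s\xi+Z$. Then*
$$\mathbb E\max_{g\in\mathcal G}\langle Z,g\rangle\ge\frac12\int_0^\infty\operatorname{mmse}(s)\,ds.$$

*Proof.* The function
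$$s\mapsto\max_{g\in\mathcal G}\big\{\langle Z,g-\xi\rangle-s|g-\xi|^2/2\big\}$$
is non-negative and Lipschitz. Its derivative is $-|\hat g_s-\xi|^2/2$ almost everywhere, where $\hat g_s$ is a maximizer. We can choose $\hat g_s$ as a function of $s\xi+Z$. Integrate in $s$ and take expectations. $\square$

Let $x=\kappa W'$, where $W'$ is a standard Brownian motion independent of the data and $\kappa^2=c_0/\log n$. Here $c_0$ is a small absolute constant. Put
$$\xi=n^{-1/2}\big(g_x(X_i)\big)_{i\le n}.$$
From now on, $\operatorname{mmse}(s)$ refers to estimating this $\xi$ from $s\xi+Z$ and the sample.

**Lemma 3.** *There is $k_0$ such that, for large $n$, for $k_0\le k\le\log_2n$ and for $s\le2^k/\kappa$, we have $\operatorname{mmse}(s)\ge c\kappa^22^{-k}$.*

*Proof.* Write $\sigma=2^{-k/2}$. Expand $W'(t)=\theta_0t+\sum_I\theta_I\psi_I(t)$, with the tents of Example 2 and independent standard normal coefficients. Let $\partial_I$ denote differentiation in $\theta_I$, for $I\in\mathcal D_k$.

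Let $\tau_r$ be the leftmost point where $x$ is farthest from the band of $X_1,\dots,X_r$. It is a function of $(X_i-x)_{i\le r}$. The distance to the band is Lipschitz in $\theta_I$. Where its derivative exists, it equals

- $-\kappa\psi_I(\tau_r)$ if $x(\tau_r)$ is below the band;
- $\kappa\psi_I(\tau_r)$ if $x(\tau_r)$ is above the band;
- zero if $x$ lies in the band.

Hence, almost everywhere,
$$|\partial_Ig_x(y)|\le C\kappa\sigma\,\nu_I(x,y),\qquad \nu_I(x,y):=\sum_{r\le J}\mathbb P(\tau_r\in I\mid x,X_1=y).\tag{5}$$
Note that $\sum_{I\in\mathcal D_k}\nu_I\le J$.

*Step 1: the location is spread out.* Let $\bar\nu_I(x)=\sum_r\mathbb P(\tau_r\in I\mid x)$, computed for data with law $\mathsf W$. Define
$$\mathcal I=\{I\in\mathcal D_k:I\subset[1/4,3/4],\ \mathbb E\bar\nu_I\le4J2^{-k}\}.$$
By Markov's inequality, $|\mathcal I|\ge2^k/4$.

For data with law $\mathsf W$, correlations between linear functionals of $(X_i-x)_{i\le r}$ and of $x$ are at most $\sqrt J\kappa$. Since $k\kappa^2\le C$, (F4) gives
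$$\mathbb E\bar\nu_I^2\le C(2^{-k})^{2/(1+J\kappa^2)}\le C4^{-k},\qquad I\in\mathcal I.$$
Return to data with law $\mathrm P$, and put $\hat\nu_I=n^{-1}\sum_i\nu_I(x,X_i)$. By (P1) and $2^k\le n$,
$$\mathbb E\hat\nu_I^2\le C\,\mathbb E\bar\nu_I^2+C\,\mathbb E\bar\nu_I/n\le C4^{-k},\qquad I\in\mathcal I.\tag{6}$$

*Step 2: the coefficients have a visible effect.* Let $\mathcal F$ be generated by the sample and all coefficients other than $(\theta_I)_{I\in\mathcal I}$. Put $b_I=\mathbb E[\partial_I\xi\mid\mathcal F]$. We show that
$$\mathcal B:=\sum_{I\in\mathcal I}\mathbb E|b_I|^2\ge c\kappa^2\sigma^2.\tag{7}$$

By (W), there are $u>0$ and $0<\delta<u/4$ such that $w'\le-c$ on $[u-\delta,u+2\delta]$. Choose $k_0\ge2$ so that $5\sigma\le\delta$ for $k\ge k_0$. Let $s_I$ be the midpoint of $I\in\mathcal I$, let $I^\circ$ be its middle half, and put $V=X_1-x$. Consider the event $E_I$ on which

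- $V(s_I)\in[u,u+\delta]$;
- $|V-V(s_I)|\le4\sigma$ on $I$;
- $-u\le V-V(s_I)\le-\sigma$ outside $I^\circ$.

If $X_1$ has law $\mathsf W$, this event has probability at least $c\sigma^2$. Indeed, $V$ is then a Brownian motion with variance parameter in $[1,2]$, and its starting density is bounded below on $[0,u+\delta]$. We may therefore replace the starting law by Lebesgue measure. Then $V(s_I)$ is also distributed as Lebesgue measure, and the increments on the two sides of $s_I$ are independent Brownian motions.

With probability at least $c$, each side meets the requirements within $I$ and leaves $I$ at a height in $[-3\sigma,-2\sigma]$. It then stays in $[-u,-\sigma]$ with probability at least $c\sigma$, by the gambler's ruin estimate. This gives the bound $c\sigma^2$.

For small $c_0$, the event
$$E=\{\|x\|\le1,\ \max_{I\in\mathcal I}|\kappa\theta_I|\le1/4\}$$
fails with probability at most $n^{-2}$. On $E_I\cap E$ we have $\|X_1\|\le C$. By (P2), it follows that $\mathbb P(E_I\cap E)\ge c\sigma^2$ also for data with law $\mathrm P$.

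On $E_I\cap E$, resample $(\theta_{I'})_{I'\in\mathcal I}$, and call the new curve $\tilde x$. Except with probability $n^{-2}$, we have $\|\tilde x-x\|\le\sigma/4$. Then $\tilde V=X_1-\tilde x$ is positive on $I$. Its maximum lies in $[u-\delta,u+2\delta]$, is attained only in $I^\circ$, and exceeds $-\min\tilde V$.

Since $\tilde V>0$ on $I$, the curve $\tilde x$ is nowhere on $I$ above a band containing $X_1$. So all contributions to $\partial_Ig_{\tilde x}(X_1)$ are non-negative. With probability at least $c$, the curves $X_2,\dots,X_J$ lie entirely above $X_1$. In that case the distance to each band is $\max\tilde V$, and $\psi_I(\tau_r)\ge\sigma/4$. Hence $\partial_Ig_{\tilde x}(X_1)\ge c\kappa\sigma$.

Using (5) for the exceptional resamples, we get
$$\mathbb E[\partial_Ig_x(X_1)\mid\mathcal F]\ge c\kappa\sigma\quad\text{on }E_I\cap E.$$
Thus $\mathbb E|b_I|^2\ge c\kappa^2\sigma^4$. Summing over $\mathcal I$ proves (7).

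*Step 3: an information inequality.* We argue as for the multivariate van Trees inequality [5]. Let $\hat\xi$ be the posterior mean, and put
$$Q=\sum_{I\in\mathcal I}b_I\big(\theta_I-s\langle Z,\partial_I\xi\rangle\big).$$
The factor in parentheses is minus the $\theta_I$-derivative of the logarithm of the joint density of $(\theta_{I'})_{I'\in\mathcal I}$ and $s\xi+Z$, given $\mathcal F$. Integration by parts therefore gives $\mathbb E\langle\xi-\hat\xi,Q\rangle=\mathcal B$. Also,
$$\mathbb E|Q|^2=\mathcal B+s^2\,\mathbb E\sum_{I,I'\in\mathcal I}\langle b_I,b_{I'}\rangle\langle\partial_I\xi,\partial_{I'}\xi\rangle .$$

By (5),
$$|\langle\partial_I\xi,\partial_{I'}\xi\rangle|\le C\kappa^2\sigma^2\hat\nu_I,\qquad \sum_{I'}|\langle b_I,b_{I'}\rangle|\le C\kappa^2\sigma^2\,\mathbb E[\hat\nu_I\mid\mathcal F].$$
Together with (6), this yields $\mathbb E|Q|^2\le\mathcal B+Cs^2\kappa^4\sigma^6$. By the Cauchy–Schwarz inequality,
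$$\operatorname{mmse}(s)\ge\frac{\mathcal B^2}{\mathcal B+Cs^2\kappa^4\sigma^6}.$$
For $s\le1/(\kappa\sigma^2)$, this is at least $c\kappa^2\sigma^2$ by (7). $\square$

*Proof of Theorem 1(ii).* Apply Lemma 2 conditionally on the sample. By Lemma 3, each range $2^{k-1}/\kappa<s\le2^k/\kappa$, with $k_0\le k\le\log_2n$, contributes at least $c\kappa$ to the integral. Hence
$$\mathbb E\sup_{x\in\mathcal C}\sum_{i\le n}Z_i\,g_x(X_i)\ge c\sqrt n\,\kappa\log n\ge c\sqrt{n\log n}.\tag{8}$$

We next relate the linear part to $S_n$. Independently for each $i$, keep $X_i$ with probability $p$, and otherwise replace it by a fresh copy. Given the original sample, the conditional expectation of the new error $D_n(x)-D(x)$ is a polynomial in $p$ of degree at most $J$. Its linear coefficient is
$$n^{-1}\sum_i\{g_x(X_i)-\mathbb Eg_x(X_1)\}.$$
By Jensen's inequality, the expected supremum over $x$ of its absolute value is at most $\mathbb ES_n$, for every $p\in[0,1]$. The linear coefficient is a fixed linear combination of the values at $p=0,1/J,\dots,1$.

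Let $\varepsilon_i$ be independent random signs. The preceding paragraph and the desymmetrization inequality [14, Section 2.3] give
$$R_n:=\mathbb E\sup_x\Big|\sum_{i\le n}\varepsilon_ig_x(X_i)\Big|\le Cn\,\mathbb ES_n+C\sqrt n.\tag{9}$$
The sequence $R_n$ is non-decreasing. By part (i), $R_m\le C\sqrt{m\log n}$ for all $m\le n$.

Finally, as in the multiplier inequality [14, Section 2.9], write
$$Z_i=\varepsilon_i\int_0^\infty\mathbf 1\{|Z_i|>t\}\,dt.$$
For any $K>0$, the left side of (8) is then at most
$$KR_n+C\sqrt{n\log n}\int_K^\infty\mathbb P(|Z_1|>t)^{1/2}\,dt.$$
A large constant $K$ gives $R_n\ge c\sqrt{n\log n}$. Now (9) proves the lower bound. $\square$

## 7. Discussion

Under the conditions of Theorem 1(ii), a band of constant half-width around $D_n$ that covers $D$ at all curves must have half-width of order at least $\sqrt{\log n/n}$. Since $S_n/\mathbb ES_n\to1$, the leading term of the error is deterministic. We have not shown that $\sqrt{n/\log n}\,\mathbb ES_n$ converges.

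Theorem 1 concerns the usual sample version with a fixed smoothing function, and is not a minimax statement. The assumption $v_0>0$ is used in Lemma 1 and Lemma 3. Brownian motion pinned at time zero is therefore not covered.

Theorem 2 can be read as a stability result in optimal transport. The functional $M(z)$ is a Kantorovich potential for transporting Wiener measure to $\mu_z$, with cost $-W(t)$. The closest results we know are those of Delalande and Mérigot [3] and González-Sanz et al. [6]. They concern Euclidean transport and require bounds or smoothness for the source density. Theorem 2 uses total positivity instead. It is uniform over all grid sizes and drifts, which is what allows us to take a supremum over the whole of $\mathcal C$.

## Appendix. Proof of Theorem 2

Write $T=T_N$, with $N\ge1$. Abbreviate $\mu_z$ to $\mu$, and let $\partial_v$ denote differentiation in $z_v$. Norms and inner products of vectors are those of $L^2(\mu)$.

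For a time $r$ and a height $y$, let $\beta_r(y)$ be the probability that a Brownian motion started from $y$ at time $r$ is at least $z_v$ at every $v\in T$ with $v>r$. Define $\alpha_r(y)$ in the same way, backwards in time. Considering the path $v\mapsto z_t+W(t)-W(v)$, we see that
$$\mu(t)=\alpha_t(z_t)\,\beta_t(z_t).$$

The functions $\alpha_r,\beta_r$ are smooth and positive. They are integrals of products of Gaussian transition densities and indicators $\mathbf 1\{y_v\ge z_v\}$. By (F5), they are log-concave in $y$ and log-supermodular in $(y,z)$. In particular,
$$\partial_s\partial_{s'}\log\mu(t)\ge0\qquad(s\ne s').\tag{A.1}$$

**Step 1: a Markov generator whose square is Markov.** For $v\ne t$, put $a(t,v)=-\partial_v\log\mu(t)\ge0$. Since $\mu$ is the gradient of $\mathbb EM(z)$, the matrix $\mu(t)a(t,v)$ is symmetric. Adding a constant to $z$ does not change $\mu$. So the derivative of $\log\mu(t)$ in a direction $u\in\mathbb R^T$ is
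$$Lu(t)=\sum_{v\ne t}a(t,v)(u_t-u_v).$$
The operator $L$ is self-adjoint and non-negative.

Differentiate $\sum_t\mu(t)=1$ twice. By (A.1), for $s\ne s'$,
$$\langle L\mathbf 1_s,L\mathbf 1_{s'}\rangle=-\sum_t\mu(t)\,\partial_s\partial_{s'}\log\mu(t)\le0.$$
Thus $L^2$ has non-positive off-diagonal entries and annihilates constants. It follows that $e^{-\theta L^2}$ is a stochastic matrix for every $\theta\ge0$.

**Step 2: nearby points have overlapping jump rates.** With the convention $a(t,t)=\infty$, we claim that for $s<t$,
$$\sum_{v\in T}\min\{a(s,v),a(t,v)\}\ge\frac1{10\sqrt{t-s}}.\tag{A.2}$$

First let $v>t$. The Markov property gives
$$\beta_s(z_s)=\int_{z_t}^\infty K(y)\beta_t(y)\,dy,$$
where $K\ge0$ does not depend on $z_v$. Hence $a(s,v)$ is a weighted average of $-\partial_v\log\beta_t(y)$ over $y\ge z_t$. By log-supermodularity, this function is non-increasing in $y$. Therefore $a(s,v)\le a(t,v)$. By time reversal, $a(s,v)\ge a(t,v)$ for $v<s$.

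For $s<v<t$, these two monotonicity statements show that $a(s,v)/\mu(v)=a(v,s)/\mu(s)$ is non-increasing in $v$, and that $a(t,v)/\mu(v)$ is non-decreasing. So there is $r\in(s,t)\setminus T$ for which the left side of (A.2) equals
$$\sum_{v<r}a(t,v)+\sum_{v>r}a(s,v).\tag{A.3}$$

Write $\alpha=\alpha_r$, $\beta=\beta_r$, $m=\alpha\beta$ and $\sigma=\sqrt{t-s}$. The function $m'/m$ is continuous and non-increasing, with limits $+\infty$ and $0$. Choose $y_0$ with $(m'/m)(y_0)=1/\sigma$.

The integrals of $\alpha'\beta$ and $\alpha\beta'$ over $(-\infty,y_0]$ sum to $m(y_0)$. Reversing time if necessary, assume that
$$\int_{-\infty}^{y_0}\alpha'\beta\ge m(y_0)/2.$$

Put $g=-\partial_t\log\beta$. This is a positive, non-increasing function of $y$. We have
$$g(y)\beta(y)=\varphi_{t-r}(y-z_t)\,\omega(y)\,\beta_t(z_t).\tag{A.4}$$
Here $\varphi_{t-r}$ is the centred normal density with variance $t-r$. The factor $\omega(y)$ is the probability that the Brownian bridge from $(r,y)$ to $(t,z_t)$ lies above $z$ at the intermediate points of $T$. It is log-concave by (F5).

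The Markov property gives $\mu(t)=\int gm$. Since $-\sum_{v<r}\partial_v\alpha=\alpha'$,
$$\sum_{v<r}a(t,v)=\frac{\int(\alpha'/\alpha)\,gm}{\int gm}.\tag{A.5}$$

Let $\bar g\ge g(y_0)$ be the average of $g$ over $(-\infty,y_0]$ with weight $m$. Both $g$ and $\alpha'/\alpha$ are non-negative and non-increasing. By Chebyshev's association inequality, the numerator in (A.5) is at least $\bar g\,m(y_0)/2$.

On $(-\infty,y_0]$ we have $m\le\sigma m'$. This part of the denominator is thus at most $\sigma\bar g\,m(y_0)$.

By (A.4), $(\log gm)''\le-\sigma^{-2}$. Moreover, $(\log gm)'(y_0)\le1/\sigma$, because $g$ is non-increasing. The remaining part of the denominator is therefore at most
$$\sigma\,g(y_0)m(y_0)\int_0^\infty e^{u-u^2/2}\,du\le4\sigma\bar g\,m(y_0).$$
So (A.5) is at least $1/(10\sigma)$. In view of (A.3), this proves (A.2).

**Step 3: a gradient estimate.** Let $\mathsf E_k$ be conditional expectation under $\mu$ given the partition $\mathcal D_k$. We show that
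$$\|u-\mathsf E_ku\|\le C2^{-k/2}\|Lu\|.\tag{A.6}$$

Put $\sigma=2^{-k/2}$ and $\theta_0=(40\sigma)^2/\pi$. The spectral theorem gives Bochner's formula
$$L=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-\theta L^2}\big)\,\theta^{-3/2}\,d\theta.$$
Let $L'$ be the part of this integral over $(0,\theta_0)$. By Step 1, $L'$ has the same form as $L$, with rates $0\le a'\le a$. The discarded rates satisfy
$$\sum_{v\ne s}\{a(s,v)-a'(s,v)\}\le(\pi\theta_0)^{-1/2}=\frac1{40\sigma}.$$
For distinct $s,t$ in one interval of $\mathcal D_k$, the sum in (A.2) with $a'$ in place of $a$ is therefore at least $1/(20\sigma)$.

Put $\Gamma(s)=\sum_{v\ne s}a'(s,v)(u_s-u_v)^2$. Multiply the inequality
$$(u_s-u_t)^2\le2(u_s-u_v)^2+2(u_t-u_v)^2$$
by $\min\{a'(s,v),a'(t,v)\}$ and sum over $v$. We obtain
$$(u_s-u_t)^2\le40\sigma\{\Gamma(s)+\Gamma(t)\}.$$
Averaging within the intervals gives $\|u-\mathsf E_ku\|^2\le80\sigma\langle u,L'u\rangle$. Finally, the inequality $1-e^{-\theta\lambda^2}\le\theta\lambda^2$ yields
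$$\langle u,L'u\rangle\le\sqrt{\theta_0/\pi}\,\|Lu\|^2.$$
This proves (A.6).

**Step 4: duality and integration.** By (A.6) with $k=0$, the operator $L$ is invertible on vectors of $\mu$-mean zero. For such a vector $h$, put $u=L^{-1}h$. Then
$$\|h\|^2=\langle Lh,u\rangle=\sum_{k=1}^N\langle\mathsf E_kLh,(\mathsf E_k-\mathsf E_{k-1})u\rangle\le C\|h\|\sum_{k=1}^N2^{-k/2}\|\mathsf E_kLh\|.$$
The derivative of $\mu$ in direction $h$ is $\dot\mu=\mu\,Lh$. Hence, for every $h\in\mathbb R^T$,
$$(\operatorname{Var}_\mu h)^{1/2}\le C\sum_{k=1}^N2^{-k/2}\Big(\sum_{I\in\mathcal D_k}\frac{\dot\mu(I)^2}{\mu(I)}\Big)^{1/2}.\tag{A.7}$$

The function $\mathbb EM(z)$ is smooth, its Hessian is positive definite modulo constants, and $\mathbb EM(z)\ge\max_tz_t$. Its gradient is therefore a diffeomorphism from $\mathbb R^T$ modulo constants onto the open probability simplex. So there is a smooth path $z^\lambda$, $0\le\lambda\le1$, from $z$ to $z'$ such that
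$$\mu_{z^\lambda}=(1-\lambda)\mu_z+\lambda\mu_{z'}.$$
Writing $\tau^\lambda$ for the maximizer of $W+z^\lambda$, we have almost surely
$$M(z')-M(z)=\int_0^1\dot z^\lambda(\tau^\lambda)\,d\lambda.$$

Apply Minkowski's inequality to the centred integrand, and then (A.7) at $z^\lambda$. For $p,q>0$,
$$\frac{(p-q)^2}{(1-\lambda)p+\lambda q}\le\frac{2(\sqrt p-\sqrt q)^2}{\min(\lambda,1-\lambda)}.$$
Since $\min(\lambda,1-\lambda)^{-1/2}$ is integrable on $[0,1]$, Theorem 2 follows. $\square$
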